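# WHEN HIDDEN CONVEXITY HELPS: A TRICHOTOMY FOR PROGRAMS WITH CONSTRAINTS $z_i=x_iy_i$

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study the minimization of $c^Tz$ under linear constraints on $z$ and the constraints $z_i=x_iy_i$, where $x,y$ range over rational polytopes $X\subset\operatorname{int}\mathbb R^n_+$, $Y\subset\mathbb R^n_+$. An instance is called convex if the set of all such products $z$ is convex. It is then a linear program in $z$. For every family of linear inequalities that may be imposed on $x$ in addition to bounds, we determine the complexity of the convex instances. If each inequality $e_0+\sum e_jx_j\le0$ has at most one negative coefficient, counting $e_0$, then convexity alone allows an optimal $z$ to be computed in polynomial time. Every other nontrivial inequality makes the convex instances strongly NP-hard, even when the hidden linear program has $O(n)$ constraints. If the description of $Y$ may contain auxiliary variables, a single inequality $\sum x_i\ge\gamma$ already yields NP-hard convex instances, and convex products with no linear or semidefinite formulation of polynomial size.*

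**Key words.** Bilinear programming, hidden convexity, product of polytopes, computational complexity, extended formulation.

## 1. INTRODUCTION

Write $x\circ y=(x_1y_1,\dots,x_ny_n)$ and $X\circ Y=\{x\circ y:x\in X,\ y\in Y\}$. The subject of this paper is the problem

$$
(P)\qquad \text{Minimize } c^Tz\quad\text{subject to}\quad z\in S,\quad z=x\circ y,\quad x\in X,\quad y\in Y .
$$

Here $S$ is a polyhedron. The set $X$ consists of the points of a rectangle $\{0<a\le x\le A\}$ that satisfy some further linear inequalities, called *side constraints*. The set $Y\subset\mathbb R^n_+$ is a polytope of the form $\{y: Dy+D'v\le b\text{ for some }v\}$, where the *auxiliary variables* $v$ may be absent. All data are rational, and $X,Y$ are nonempty.

Problem (P) is a jointly constrained bilinear program [2], and a special case arising in agriculture was considered in [4]. Thieu [19] treated the case where $X$ is a rectangle and $Y$ is a rectangle cut by $\alpha\le d^Ty\le\beta$. He proved that $X\circ Y$ is then a polytope, listed its inequalities, and showed how to find a violated one quickly. When $X$ is a rectangle, convexity in fact holds for every $Y$. The underlying substitution goes back to Wolfe's generalized linear programs [9] and has recently been developed in [12].

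Convex products also occur when neither factor is a rectangle. For example, the product of $X$ with its antiblocker is always a simplex [7, 16]. Let us call an instance of (P) *convex* if $X\circ Y$ is convex. Every such instance is a linear program in $z$, like the one in [19], but its constraints are no longer given to us. Can it still be solved efficiently?

We answer this question for every choice of admissible side constraints. Write a side constraint as $e_0+\sum e_jx_j\le0$. If every side constraint has at most one negative coefficient, counting $e_0$, then all convex instances can be solved in polynomial time. This covers arbitrary resource constraints $\sum e_jx_j\le\gamma$ with $e\ge0$, combined with an arbitrary $Y$, a class which is NP-hard without convexity. If any other nontrivial inequality is admitted, the convex instances are strongly NP-hard. They remain so when $X\circ Y$ is known to be one of two explicit polytopes with $O(n)$ facets that differ by one inequality.

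We also show that, with auxiliary variables in $Y$, every bounded convex set having a mixed 0–1 linear formulation is affinely equivalent to a face of a convex product of polynomial input size. One side constraint $\sum x_i\ge\gamma$ is enough for this.

The closest results known to us are the following. Without a convexity assumption, bilinear programs with a diagonal matrix are NP-hard [8]. Recognizing convex quartic polynomials is NP-hard [1]. The general algorithms for hidden convex problems in [5, 10] use more than convexity of an image. Those of [5] follow a continuous family of Lagrangian maximizers, and those of [10] need an invertible, well-conditioned change of variables. The hardness result in [10] concerns an objective and a constraint that are convexified by different maps.

For general bilinear maps a convex image is of no help, since every real-valued bilinear function maps $X\times Y$ onto an interval. In (P), however, no projection of $z$ is allowed. The main difficulty is therefore to keep the whole product exactly convex, for satisfiable and unsatisfiable inputs alike.

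Section 2 states the classification. The polynomial algorithm is given in Section 3, and hard convex instances are built in Section 4. Section 5 deals with a single side constraint and with the size of formulations.

## 2. CLASSIFICATION OF THE SIDE CONSTRAINTS

Quotients and reciprocals of vectors are taken coordinatewise, and distances are measured in the maximum norm. To *solve* (P) means to detect infeasibility, or else to find an exact optimal $z$ together with $x\in X$, $y\in Y$ such that $\|x\circ y-z\|\le\varepsilon$. The rational $\varepsilon>0$ is part of the input and is written in binary. The example at the end of the paper shows that exact factors may be irrational. A problem is *NP-hard on convex instances* if 3-SAT reduces to the computation of its optimal value by a reduction that produces only convex instances.

In the manner of [17], fix a set $\Gamma$ of rational inequalities

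$$
e_0+e_1\xi_1+\dots+e_k\xi_k\le0,\qquad e_1,\dots,e_k\ne0, \tag{1}
$$

where $k$ may vary. Let $P(\Gamma)$ be the class of instances in which every side constraint is a member of $\Gamma$ applied to distinct coordinates of $x$. The bounds $0<a\le A$ remain arbitrary.

We call (1) *trivial* if $k\le1$ or if no two of $e_0,\dots,e_k$ have opposite signs. For positive variables, a trivial inequality is a bound, or always holds, or never holds. We call (1) a *Leontief inequality* if at most one of $e_0,\dots,e_k$ is negative. This sign pattern is familiar from the theory of least elements [6].

Two triangles will play a special role:

$$
\Delta_1=\{\xi\in[1,18]^2:\xi_1+\xi_2\ge19\},\qquad
\Delta_2=\{\xi\in[1,4]\times[1,2]:3\xi_2\le\xi_1+2\}.
$$

**Lemma 1.** *Let (1) be nontrivial. By fixing all but two variables at positive rational values and bounding the other two, one obtains a triangle cut from a rectangle in $\operatorname{int}\mathbb R^2_+$ by a diagonal. If (1) is not Leontief, this triangle can be taken to be $\Delta_1$ or $\Delta_2$, up to a positive scaling of the coordinates.*

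*Proof.* Since both signs occur, some positive rational point satisfies (1) with equality. Fix $\xi_3,\dots,\xi_k$ at their values there. The remaining boundary line meets the open quadrant and is parallel to neither axis. Any two positive rational points on it span a suitable rectangle.

Now suppose that two coefficients are negative, and put $\gamma=e_0+\sum_{j\ge3}e_j\xi_j$. If two of $e_1,\dots,e_k$ are negative, number them $e_1,e_2$. Some other coefficient is positive, so we can arrange that $\gamma>0$. The inequality $|e_1|\xi_1+|e_2|\xi_2\ge\gamma$ can be scaled to $\xi_1+\xi_2\ge19$.

Otherwise we may assume that $e_0,e_1<0<e_2$. Taking $\xi_3,\dots,\xi_k$ small gives $\gamma<0$, and $e_2\xi_2\le|e_1|\xi_1+|\gamma|$ can be scaled to $3\xi_2\le\xi_1+2$. □

A positive scaling of the coordinates of $x$ scales $X\circ Y$ in the same way. A coordinate with $x_j$ fixed and $y_j=1$ only appends a constant to $z$. Hence Cartesian products of the triangles of Lemma 1 may be used freely in $P(\Gamma)$.

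**Theorem 1.** *For every $\Gamma$, exactly one of the following cases occurs.*

(a) *All members of $\Gamma$ are trivial. Then every instance of $P(\Gamma)$ is convex and can be solved by a linear program of polynomial size.*

(b) *$\Gamma$ has nontrivial members, and all of them are Leontief. Then $P(\Gamma)$ is strongly NP-hard, but its convex instances can be solved in polynomial time.*

(c) *Some nontrivial member of $\Gamma$ is not Leontief. Then $P(\Gamma)$ is strongly NP-hard on convex instances, even if $S=\mathbb R^n$, there are no auxiliary variables, and $X\circ Y$ has $O(n)$ facets.*

*Proof.* Case (a) is the known one (see the Remark in [19]). Here $X$ is a rectangle, say $\{a\le x\le A\}$, and $x$ is eliminated by writing $a_iy_i\le z_i\le A_iy_i$. The algorithm in (b) is provided by Lemma 2 and Theorem 2 below. Case (c) follows from Lemma 1 and Theorem 3. It remains to prove the hardness in (b).

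Take a triangle from Lemma 1, with diagonal $[p,q]$ and outer normal $e=(e_1,e_2)$. For $y=(s,1-s)$ with $0\le s\le1$, the maximum of $e^T(x\circ y)$ over the triangle is attained at $p$ or $q$. Since $e^T(p-q)=0$, this maximum equals

$$
m(s)+\theta\,|s-\tfrac12|,\qquad \theta=|e_1(p_1-q_1)|>0,
$$

with $m$ affine. Append a third coordinate with $x=1$ and $y=s$, so that $m(s)$ can be subtracted in the objective.

Use $N$ such blocks, and let $(s_1,\dots,s_N)$ range over the usual linear relaxation of a 3-SAT formula. The maximum of the resulting objective is that of $\theta\sum|s_i-\frac12|$. It equals $N\theta/2$ exactly when the formula is satisfiable. □

## 3. POLYNOMIAL ALGORITHM FOR CONVEX INSTANCES

Let $X^{-1}=\{1/x:x\in X\}$ and $Z=X\circ Y$. The next observation is standard in geometric programming.

**Lemma 2.** *If every side constraint is trivial or Leontief, then $X^{-1}$ is convex.*

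*Proof.* Bounds on $x$ are bounds on $1/x$. In a nontrivial Leontief inequality (1), let $e_l$ be the negative coefficient, and put $s_0=1$, $s_j=1/\xi_j$. The inequality becomes

$$
s_l\le|e_l|\Big(\sum_{j\ne l}e_j/s_j\Big)^{-1}.
$$

The right side is a positive multiple of a weighted harmonic mean, so it is concave for $s>0$. □

We use two results on the ellipsoid method. In both, running times are polynomial in the encoding length of the data and include oracle calls.

**(F1)** (Yudin–Nemirovskii; see [13, Section 4.3].) Let $G$ be a compact convex set, given with a rational ball inside it and a rational ball containing it. Suppose that an oracle, for rational $p$ and $\varepsilon>0$, correctly asserts either that $\operatorname{dist}(p,G)\le\varepsilon$ or that $p\notin G$. Then, for rational $u$ and $\varepsilon>0$, one can find in polynomial time a rational $p$ with $\operatorname{dist}(p,G)\le\varepsilon$ and $u^Tp\le\min_{t\in G}u^Tt+\varepsilon$.

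**(F2)** [13, Theorem 6.4.9]. For rational polytopes given with a bound on the encoding length of their vertices or of their defining inequalities, exact linear optimization and exact separation reduce to each other in polynomial time.

Fix an integer $L$ of polynomial encoding length such that $X\subset[1/L,L]^n$ and $Y\subset[0,L]^n$.

**Lemma 3.** *Let $X^{-1}$ be convex. For rational $z\in\mathbb R^n$ and $0<\varepsilon<1$, one can find in polynomial time $x\in X$ and $y\in Y$ with*

$$
\|x\circ y-z\|\le L^2\operatorname{dist}(z,Z)+\varepsilon .
$$

*Proof.* The function $f(s)=\operatorname{dist}(z\circ s,Y)$ is convex, has Lipschitz constant $\|z\|$, and is evaluated by a linear program. Let $f^*$ be its minimum on $X^{-1}$. If $x'\circ y'$ is a point of $Z$ nearest to $z$, then

$$
f^*\le\|z/x'-y'\|\le L\operatorname{dist}(z,Z).
$$

Put $\theta=\varepsilon/(L(2+3\|z\|))$ and $R=X^{-1}+[-\theta,\theta]^n$. A point $s$ belongs to $R$ if and only if the linear system

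$$
x\in X,\qquad (s_i-\theta)x_i\le1\le(s_i+\theta)x_i\quad(i=1,\dots,n) \tag{2}
$$

has a solution. On $R$ we have $f\le M:=(L+1)\|z\|+L$. Hence the convex set

$$
G=\{(s,t):s\in R,\ f(s)\le t\le M+2\}
$$

contains the ball of radius $\theta$ about $(1/\bar x,M+1)$ for any $\bar x\in X$. It has explicit bounds, and membership in it is decided by linear programming.

By (F1) we find a point $(s,t)$ within $\theta$ of some $(s',t')\in G$, with $t\le f^*+\theta$. Solving (2) with $2\theta$ in place of $\theta$ gives $x\in X$ with $\|1/x-s'\|\le3\theta$. Thus

$$
f(1/x)\le t'+3\theta\|z\|\le f^*+\varepsilon/L .
$$

Let $y\in Y$ be nearest to $z/x$. Then $\|x\circ y-z\|\le Lf(1/x)$, which proves the lemma. □

This leads to the following procedure.

**Algorithm.**

*Step 1.* Compute affine bases of $X$ and $Y$ consisting of vertices. Among their pairwise products select a maximal affinely independent family $p^0,\dots,p^d$.

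*Step 2.* Using Lemma 3 as a membership test, build a routine for exact linear optimization over $Z$ by (F1) and rounding.

*Step 3.* Convert it by (F2) into a routine that generates violated inequalities of $Z$. With these and the inequalities of $S$, minimize $c^Tz$ over $S\cap Z$.

*Step 4.* Factor the optimal $z$ by Lemma 3.

**Theorem 2.** *If $X^{-1}$ and $X\circ Y$ are convex, the algorithm solves (P) in polynomial time.*

*Proof.* By bilinearity and convexity, $Z$ is the convex hull of the products of vertices of $X$ with vertices of $Y$. So we know an integer $q$ of polynomial encoding length such that each vertex of $Z$ has a common denominator at most $q$.

Step 1 requires only linear programming and linear algebra. By bilinearity, $p^0,\dots,p^d$ span the affine hull of $Z$. We may assume $d\ge1$. Put

$$
\Lambda(t)=p^0+\sum_{j=1}^d t_j(p^j-p^0),\qquad G=\Lambda^{-1}(Z).
$$

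The set $G$ is convex and contains the standard simplex. The inverse of $\Lambda$ on the affine hull of $Z$ has a computable Lipschitz bound $\kappa\ge1$ of polynomial encoding length. This gives the two balls required in (F1).

To test a point $t$ with accuracy $\varepsilon<1$, apply Lemma 3 to $z=\Lambda(t)$ with accuracy $\varepsilon/\kappa$. If $\|x\circ y-z\|>\varepsilon/\kappa$, then $t\notin G$. Otherwise $\operatorname{dist}(t,G)\le\varepsilon$. By (F1), we can therefore minimize linear functions over $Z$ to any accuracy, in time polynomial in the number of digits required.

To minimize an integral objective $u$ exactly, replace it by

$$
u'=M^nu+(M^{n-1},\dots,M,1),\qquad M=L^2q^2+2 .
$$

This objective orders the vertices lexicographically by $(u^Tz,z_1,\dots,z_n)$. It has a unique optimal vertex $p$, which is also optimal for $u$, and every other vertex is worse by at least $q^{-2}$. A point of $Z$ that is $\varepsilon$-optimal for $u'$ therefore lies within $\varepsilon q^2L^2$ of $p$. So we can approximate $p$ to within less than $1/(2q^2)$ and recover it by continued fractions.

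This justifies Step 2. Step 3 consists of two applications of (F2), and in Step 4 we have $\operatorname{dist}(z,Z)=0$. □

## 4. HARD CONVEX INSTANCES

When $X^{-1}$ is convex, the factorizations of a given $z$ form a convex set in the variable $1/x$. For the other side constraints we construct convex products having a vertex with several isolated factorizations. These will serve as truth values.

Consider polytopes $X_0\subset\operatorname{int}\mathbb R^k_+$ and $Z_0\subset\mathbb R^k_+$, where $Z_0$ is not a point. Let $h$ be an affine function that vanishes at one vertex $z^*$ of $Z_0$ and is at least $1$ at all the others. Let points $x^\sigma\in X_0$, $\sigma\in\{0,1\}^N$, be given, together with an affine map $\eta:\mathbb R^N\to\mathbb R^k$ such that $\eta(\sigma)=z^*/x^\sigma$. Put

$$
Y_0=\{y:x\circ y\in Z_0\ \text{for all }x\in X_0\},\qquad
g(y)=\min_{x\in X_0}h(x\circ y),\qquad
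\rho(s)=\sum_{i=1}^N\min\{s_i,1-s_i\}.
$$

We call these data a *switch of order $N$* if the following conditions hold.

**(S1)** Every $z\in Z_0$ equals $x\circ y$ for some $x\in X_0$ and $y\in Y_0$ with $g(y)\ge\min\{h(z),1\}$.

**(S2)** If $z\in Z_0$ and $h(z)\le1$, then $z/x^\sigma\in Y_0$ and $g(z/x^\sigma)=h(z)$ for every $\sigma$.

**(S3)** $g(\eta(s))\ge\rho(s)$ for all $s\in[0,1]^N$.

For $N=1$ write $h_\sigma(y)=h(x^\sigma\circ y)$, $\sigma=0,1$. A switch with $N=1$ and $k=2$ is called *planar* if, in addition, it satisfies

**(S4)** $g=\min\{h_0,h_1\}$ on $\mathbb R^2_+$, and $h_{1-\sigma}(z/x^\sigma)\ge1$ for all $z,\sigma$ as in (S2).

**Lemma 4.** *Let $k=2N$, let $K\ge k$ be an integer, and put $T=2(K+1)^2$, $B=T^2(k+K)$, $H(z)=\sum_j(z_j-1)$. There is a switch of order $N$ with $z^*=(1,\dots,1)$, $h=2H/K$ and*

$$
X_0=\Big\{x\in[1,T]^k:\sum_jx_j\ge N(T+1)\Big\},
$$

$$
Z_0=\{z\in[0,B]^k:H(z)+K(z_j-1)\ge0,\ j=1,\dots,k\}.
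$$

*For $N=1$ and $K=2$ it is planar, and $X_0=\Delta_1$.*

*Proof.* Summing the $k$ inequalities gives $H\ge0$ on $Z_0$. If $H(z)=0$, they give $z_j\ge1$ for all $j$, so $z=z^*$. If $z\in Z_0$ and $h(z)\le1$, then $z_j\ge1-H(z)/K\ge\frac12$, and consequently $z_j-1\le K/2+(k-1)/2$. Thus

$$
\tfrac12\le z_j\le K+1\qquad(j=1,\dots,k). \tag{3}
$$

The bounds $0$ and $B$ are inactive at such a point. If it is a vertex, all $k$ remaining inequalities are tight, and so it is $z^*$.

For a set $I$ of $N$ indices, let $x^I$ equal $T$ on $I$ and $1$ elsewhere. A linear function with nonnegative coefficients attains its minimum over $X_0$ at some $x^J$, where $J$ indexes $N$ smallest coefficients. Suppose that $z\in Z_0$ satisfies

$$
\|z\|\le B/T,\qquad z_i\le2(K+1)z_j\quad\text{for all }i\in I,\ j\notin I. \tag{4}
$$

We claim that $y=z/x^I$ belongs to $Y_0$ and that $g(y)=h(z)$. Let $u\in[1,K+1]^k$ and $|J|=N$. Pair the indices $i\in I\setminus J$ with the indices $j\in J\setminus I$. By (4) and the choice of $T$,

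$$
u^T(x^J\circ y)-u^Tz=(T-1)\sum_{(i,j)}\Big(u_jz_j-\frac{u_iz_i}{T}\Big)\ge0 .
$$

Hence $u^T(x\circ y)\ge u^Tz$ for all $x\in X_0$. The linear parts of $H(z)$ and of $H(z)+K(z_j-1)$ are such vectors $u$. Also $0\le x\circ y\le Tz$, so the bounds hold. The claim follows.

If $h(z)\le1$, then (3) implies (4) for every $I$. Split the coordinates into $N$ pairs, and let the $i$th pair of $x^\sigma$ be $(T^{\sigma_i},T^{1-\sigma_i})$. Then (S2) holds.

For (S1), suppose first that $\|z\|\le B/T$. Then (4) holds when $I$ indexes $N$ smallest coordinates of $z$. If $\|z\|>B/T$, take $x=(T,\dots,T)$ and $y=z/T$. For every $x'\in X_0$ we have $y\le x'\circ y\le z$, and so $H(x'\circ y)\ge B/T^2-k=K$. It follows that $y\in Y_0$ and $g(y)\ge2$.

For (S3), put $\tau=1-1/T$, and let the $i$th pair of $\eta(s)$ be $(1-\tau s_i,\,1-\tau(1-s_i))$. All pairs have the same sum $1+1/T$, so $N$ smallest coordinates are obtained by taking the smaller member of each pair. Therefore

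$$
\min_{x\in X_0}x^T\eta(s)=N\Big(1+\frac1T\Big)+(T-1)\Big(\frac NT+\tau\rho(s)\Big)=k+(T-1)\tau\rho(s).
$$

Since $(T-1)\tau\ge T-2\ge K$, we get (S3).

Finally, let $N=1$ and $K=2$, so that $T=18$. The minimum defining $g$ is attained at $x^0$ or $x^1$. By (3), one coordinate of $x^{1-\sigma}\circ z/x^\sigma$ is at least $9$, so $h\ge7$ at that point. This is (S4). □

**Lemma 5.** *There is a planar switch with $X_0=\Delta_2$.*

*Proof.* The vertices of $\Delta_2$ are $x^0=(1,1)$, $x^1=(4,2)$ and $(4,1)$. Put

$$
\ell_1=z_1-2z_2+1,\qquad \ell_2=2z_1-5z_2+3,\qquad \ell_3=z_1-5z_2+6,
$$

$$
Z_0=\{z\ge0:z_1\le12,\ \ell_1,\ell_2,\ell_3\ge0\},\qquad h=100(\ell_1+\ell_2),\qquad z^*=(1,1).
$$

We have $z_1-1=5\ell_1-2\ell_2$ and $z_2-1=2\ell_1-\ell_2$. So every $z\in Z_0$ with $h(z)\le1$ satisfies

$$
|z_1-1|\le0.05,\qquad |z_2-1|\le0.02, \tag{5}
$$

and $z^*$ is the only vertex in this region.

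Lowering $z_2$ to a nonnegative value keeps a point in $Z_0$ and increases $h$. Hence the vertex $(4,1)$ may be ignored in the definitions of $Y_0$ and $g$. In particular, $g=\min\{h_0,h_1\}$ on $\mathbb R^2_+$. The linear parts of $\ell_1,\ell_2$ are positive multiples of $z_1-\mu z_2$ with $\mu\in\{2,\frac52\}$. The following three cases cover $Z_0$.

(i) Let $z_2\ge\frac34z_1$, and take $y=z/x^1=(z_1/4,z_2/2)$. Passing from $z$ to $x^0\circ y=y$ changes $z_1-\mu z_2$ by $\mu z_2/2-3z_1/4\ge0$. Moreover $\ell_3(y)=\ell_2(y)+3-y_1\ge0$. So $y\in Y_0$ and $g(y)=h(z)$.

(ii) Let $z_2\le\frac65z_1$ and $z_1\le3$, and take $y=z/x^0=z$. Passing to $x^1\circ y=(4z_1,2z_2)$ changes $z_1-\mu z_2$ by $3z_1-\mu z_2\ge0$. Moreover $4z_1\le12$ and $\ell_3(x^1\circ y)=2\ell_2(z)\ge0$. Again $y\in Y_0$ and $g(y)=h(z)$.

(iii) Let $z_1\ge3$. The point $x=(z_1/3,(z_1+6)/9)$ lies on $[x^0,x^1]$, and $y=z/x$ has $y_1=3$ and $0\le y_2\le\frac95$. Thus $y$ is itself a point of $Z_0$ covered by (ii), and $\ell_1(y)\ge\frac25$. Hence $y\in Y_0$ and $g(y)=h(y)\ge40$.

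This proves (S1). Under (5), both (i) and (ii) apply, which proves (S2). Also under (5),

$$
h_1(z/x^0)-h(z)=100(9z_1-7z_2)>1,\qquad
h_0(z/x^1)-h(z)=100\big(\tfrac72z_2-\tfrac94z_1\big)>1,
$$

so (S4) holds. Finally, for $\eta(s)=(1-s)(1,1)+s(\frac14,\frac12)$ we find $h_0(\eta(s))=125s$ and $h_1(\eta(s))=200(1-s)$. This gives (S3). □

In the next proof each clause of a formula removes some factorizations. The zero assignment will satisfy all clauses but one, and this ensures that at most one corner of the product is lost.

**Theorem 3.** *Let $X_0$ be $\Delta_1$ or $\Delta_2$, with its planar switch. From a 3-SAT formula $\psi$ in $N-1$ variables one can construct in polynomial time a polytope $Y\subset\mathbb R^{2N}_+$, without auxiliary variables and with polynomially bounded integer data, such that*

$$
X_0^N\circ Y=
\begin{cases}
Z_0^N&\text{if }\psi\text{ is satisfiable},\\[2pt]
Z':=\{z\in Z_0^N:\sum_ih(z^{(i)})\ge1\}&\text{otherwise}.
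\end{cases}
$$

*Here the powers are Cartesian, and $z^{(i)}$ is the $i$th pair of coordinates of $z$.*

*Proof.* Let $\sigma_2,\dots,\sigma_N$ be the variables of $\psi$. Form a formula $\Psi$ with the following clauses:

- $\neg\sigma_1\vee F$, for every clause $F$ of $\psi$;
- $\sigma_1\vee\neg\sigma_i$, for $i=2,\dots,N$;
- the *long clause* $\sigma_1\vee\dots\vee\sigma_N$.

Then $\Psi$ is satisfiable if and only if $\psi$ is, and every clause except the long one contains a negated variable. Let $Y$ consist of all $y\in Y_0^N$ such that, for every clause $F$ of $\Psi$,

$$
\sum_{i:\ \sigma_i\in F}h_0(y^{(i)})+\sum_{i:\ \neg\sigma_i\in F}h_1(y^{(i)})\ge1. \tag{6}
$$

Since $Y_0$ is a fixed rational polygon, the data are as stated. All terms in (6) are nonnegative on $Y_0^N$. Write $X=X_0^N$. Clearly $X\circ Y\subset Z_0^N$.

We first show that $Z'\subset X\circ Y$ in both cases. Let $z\in Z'$. If $h(z^{(i)})\le1$, put $y^{(i)}=z^{(i)}/x^0$. Otherwise factor $z^{(i)}$ by (S1). By (S1), (S2) and (S4), for every $i$ we have

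$$
y^{(i)}\in Y_0,\qquad h_1(y^{(i)})\ge1,\qquad h_0(y^{(i)})\ge\min\{h(z^{(i)}),1\}.
$$

The bound on $h_1$ gives (6) for the clauses with a negated variable. The bound on $h_0$ gives it for the long clause, because $z\in Z'$.

Next suppose that $\sigma$ satisfies $\Psi$, and let $z\in Z_0^N\setminus Z'$. Then $h(z^{(i)})<1$ for all $i$, so $y^{(i)}=z^{(i)}/x^{\sigma_i}$ lies in $Y_0$ by (S2). In each clause, a true literal contributes to (6) a term $h_{1-\sigma_i}(y^{(i)})$, which is at least $1$ by (S4). Thus $z\in X\circ Y$.

Conversely, suppose that $z=x\circ y\notin Z'$ for some $x\in X$, $y\in Y$. By (S4), choose $\sigma_i$ with $h_{\sigma_i}(y^{(i)})=g(y^{(i)})$. Then

$$
\sum_ih_{\sigma_i}(y^{(i)})\le\sum_ih(z^{(i)})<1 .
$$

If $\sigma$ falsified a clause, the left side of its inequality (6) would be a part of the first sum, which is impossible. Hence $\sigma$ satisfies $\Psi$. □

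Both polytopes in Theorem 3 have $O(N)$ facets. The minimum of $\sum_ih(z^{(i)})$ is $0$ on the first and $1$ on the second. This completes the proof of Theorem 1.

## 5. ONE SIDE CONSTRAINT AND THE SIZE OF FORMULATIONS

In this section the description of $Y$ contains auxiliary variables. Let $W=[0,1]^r$, and let $Q\subset[0,1]^N\times W$ be a nonempty rational polytope, possibly described with auxiliary variables. Put

$$
C=\{w:(\sigma,w)\in Q\text{ for some }\sigma\in\{0,1\}^N\}.
$$

Fix a switch of order $N$, either that of Lemma 4 or the $N$th Cartesian power of a planar switch. In the second case $h$ and $g$ are summed over the blocks, and (S1)–(S3) follow blockwise.

**Theorem 4.** *Let $X=X_0\times\{1\}^r$. One can construct in polynomial time a polytope $Y\subset\mathbb R^{k+r}_+$, described with auxiliary variables, such that $X\circ Y\subset Z_0\times W$ and*

$$
\{(z,w)\in X\circ Y:h(z)=0\}=\{z^*\}\times C. \tag{7}
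$$

*Moreover, $X\circ Y$ is convex if and only if $C$ is convex. In that case $\{z^*\}\times C$ is a face of $X\circ Y$.*

*Proof.* The vertices of $Q$ have polynomial encoding length. So we can write down a rational $\delta\in(0,1]$, of polynomial length and depending only on $Q$, such that every vertex $(s,w)$ of $Q$ has $\rho(s)=0$ or $\rho(s)\ge\delta$. Put

$$
Z^\delta=\{z\in Z_0:h(z)\ge\delta\},\qquad Y^\delta=\{y\in Y_0:g(y)\ge\delta\}.
$$

By (S1), $X_0\circ Y^\delta=Z^\delta\ne\emptyset$. By (S2) and convexity, $\eta([0,1]^N)\subset Y_0$. Define

$$
Y=\operatorname{conv}\big((Y^\delta\times W)\cup\{(\eta(s),w):(s,w)\in Q\}\big)\subset Y_0\times W .
$$

A point $y$ belongs to $Y^\delta$ exactly when $\min_{x\in X_0}(u\circ y)^Tx\ge\beta$ for each defining inequality $u^Tz\ge\beta$ of $Z^\delta$. By linear programming duality, this is a linear system of polynomial size in $y$ and the dual variables. Balas' formulation [3] describes the convex hull of two polytopes in size linear in their descriptions. Hence $Y$ can be constructed in polynomial time.

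To prove (7), write a point of $Y$ as

$$
(y,w)=\lambda(y',w')+(1-\lambda)(\eta(s),w''),
$$

with $0\le\lambda\le1$, $(y',w')\in Y^\delta\times W$ and $(s,w'')\in Q$. By (S3), every $x\in X_0$ satisfies

$$
h(x\circ y)\ge\lambda\delta+(1-\lambda)\rho(s).
$$

If the left side vanishes, then $x\circ y=z^*$, $\lambda=0$ and $s\in\{0,1\}^N$, so $w\in C$. The opposite inclusion follows from $x^\sigma\circ\eta(\sigma)=z^*$. In particular, $C$ is convex whenever $X\circ Y$ is.

Now let $C$ be convex. We show that

$$
X\circ Y=Z_C:=\operatorname{conv}\big((Z^\delta\times W)\cup(\{z^*\}\times C)\big). \tag{8}
$$

All vertices of $Z_0$ other than $z^*$ lie in $Z^\delta$, so $Z_0\times C\subset Z_C$. Let $(s,w)$ be a vertex of $Q$. If $\rho(s)\ge\delta$, then $\eta(s)\in Y^\delta$ by (S3). If $\rho(s)=0$, then $w\in C$. Thus $Y$ is contained in the convex hull of $Y^\delta\times W$ and $Y_0\times C$. Multiplication by a fixed point of $X$ is linear and maps both sets into $Z_C$. Hence $X\circ Y\subset Z_C$.

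For the converse, take a point of $Z_C$. If $h\ge\delta$ there, it lies in $Z^\delta\times W=X\circ(Y^\delta\times W)$. Otherwise it lies on a segment from some $(z^*,w)$, $w\in C$, to some $(z',w')\in Z^\delta\times W$. By shortening the segment we may assume that $h(z')=\delta$.

Choose $\sigma\in\{0,1\}^N$ with $(\sigma,w)\in Q$. Then $(z^*/x^\sigma,w)\in Y$ by the definition of $Y$, and $(z'/x^\sigma,w')\in Y$ by (S2). Multiplying the segment between these two points by $(x^\sigma,1,\dots,1)\in X$ gives the original segment. This proves (8). □

**Corollary.** *Allow auxiliary variables in $Y$, and let $X$ have the single side constraint $\sum_ix_i\ge\gamma$.*

(i) *On convex instances, it is NP-hard to approximate $\min\{\sum_iz_i:z\in X\circ Y\}$ within a factor $2^n$, even if $X\circ Y$ has at most $3n+1$ facets.*

(ii) *For infinitely many $n$ there are convex instances, of encoding length polynomial in $n$, for which every linear extended formulation of $X\circ Y$ has size $2^{\Omega(n^{1/4})}$ and every semidefinite one has size $2^{\Omega(n^{1/26})}$.*

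(iii) *Deciding whether $X\circ Y$ is convex is $\Pi_2^p$-hard.*

*With auxiliary variables allowed, (ii) and (iii) also hold in $P(\Gamma)$ for every $\Gamma$ in case (c) of Theorem 1.*

*Proof.* We use the switch of Lemma 4, with $K=k$ unless stated otherwise. For the last assertion, use instead Lemma 1 and a power of a planar switch.

(i) Take $r=0$, and let $Q$ be the linear relaxation of a 3-SAT formula. Then $n=k$, and $C$ is a point or is empty. By (8), $X\circ Y$ equals $Z_0$ if the formula is satisfiable and $Z^\delta$ otherwise. Choose $K=\lceil2^{n+1}n/\delta\rceil$. The minimum is $n$ in the first case, and at least $n+K\delta/2>2^nn$ in the second.

(ii) Let $r=m^2$, and let $C=\operatorname{conv}\{bb^T:b\in\{0,1\}^m\}$ be the correlation polytope. Its linear extended formulations have size $2^{\Omega(m)}$ [11, 14], and its semidefinite ones have size $2^{\Omega(m^{2/13})}$ [15].

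The matrices $bb^T$ are the 0–1 solutions of

$$
s_{ii}+s_{jj}-1\le s_{ij}\le\min\{s_{ii},s_{jj}\}.
$$

Take $r+1$ copies $s^0,\dots,s^r\in[0,1]^r$ of this system. Add auxiliary variables $\lambda_l\ge0$ with $\sum_l\lambda_l=1$, and vectors $p^l\in\mathbb R^r$, and require coordinatewise

$$
0\le p^l\le s^l,\qquad \lambda_l+s^l-1\le p^l\le\lambda_l,\qquad w=\sum_lp^l .
$$

For integral $s^l$ these conditions say that $p^l=\lambda_ls^l$. By Carathéodory's theorem, the resulting polytope $Q$ represents $C$, with $N=r(r+1)$. Theorem 4 gives a convex product in dimension $n=\Theta(m^4)$ with a copy of $C$ as a face. Adding one equation to a formulation of the product gives a formulation of this face, and the bounds follow.

(iii) It is $\Pi_2^p$-complete to decide whether for every $\alpha\in\{0,1\}^r$ there is a 0–1 vector $\beta$ satisfying a given 3-SAT formula $\varphi(\alpha,\beta)$ [18]. Let $s=(\alpha,\beta,t)$. Define $Q$ by requiring that the literal values in each clause sum to at least $t$, and that $\|w-\alpha\|\le t/2$.

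Taking $t=0$ shows that $C$ contains all vertices of $W$. So $C$ is convex if and only if $C=W$. This holds if every $\alpha$ has a suitable $\beta$. If some $\alpha$ has none, then the point with coordinates $\frac14+\frac12\alpha_i$ is missing from $C$. □

**Remark.** The algorithm of Section 3 assumes convexity and does not verify it. Like the relaxation method of [19], it generates the inequalities of $X\circ Y$ only as they are needed. We do not know whether the convex instances in case (b) always have linear formulations of polynomial size. Nor do we know whether the Corollary remains true without auxiliary variables.

We end with a small instance of case (b). Let

$$
X=\{x\in[1,2]^3:x_1+x_2\le3,\ x_1+2x_3\le5\},\qquad
Y=\{y\ge0:x^Ty\le1\text{ for all }x\in X\}.
$$

Neither factor is a rectangle, but the argument of [7, 16] shows that

$$
X\circ Y=\{z\ge0:z_1+z_2+z_3\le1\}.
$$

Indeed, for such a $z$ let $x$ maximize $\sum z_i\log x_i$ over $X$, and put $y=z/x$. The optimality condition gives $y^Tx'\le y^Tx\le1$ for all $x'\in X$, so $y\in Y$. The other inclusion is immediate.

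Take $S=\{z:z_1=z_2=z_3\}$ and $c=(-1,-1,-1)$. The optimal solution is $z=(\frac13,\frac13,\frac13)$. Any factorization of it satisfies $y^Tx'\le1=y^Tx$ for all $x'\in X$, so $x$ must be the maximizer just described. Hence $x_2=3-x_1$, $x_3=(5-x_1)/2$, and $x_1$ maximizes $t(3-t)(5-t)$ on $[1,2]$. This gives

$$
x_1=\frac{8-\sqrt{19}}3 .
$$

Thus the optimal $z$ is rational, while its only factorization is irrational.
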